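\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}

\title{Fitting a manifold of large reach to noisy\\ and adversarially corrupted data}
\author{Claude}
\date{Autonomous unpublished manuscript}

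\begin{document}
\maketitle

\begin{abstract}
Random points of a compact $d$-dimensional $C^2$ submanifold $\MM\subset\R^n$, of volume at most $V$ and reach at least $\tau$, are perturbed by Gaussian noise of covariance $\sigma^2I$. An adversary then replaces a fraction $\eps$ of them by arbitrary points. From these data we construct a smooth manifold of reach at least $0.99\tau$ within Hausdorff distance $\Delta$ of $\MM$, provided that
\[
\eps\le \frac{\omega_d(\tau\Delta)^{d/2}}{V}\cdot\frac{\Delta}{\sigma+\Delta}\cdot\exp\Big(-Cd-C\frac{d^2\sigma^2}{\tau\Delta}\Big).
\]
Here $\omega_d$ is the volume of the unit $d$-ball, $\sigma$ is below a threshold depending on $d,V,\tau$, and $Cd^2\sigma^4/\tau^3\le\Delta\le c\tau$. The number of samples is linear in $n$. We prove that the condition on $\eps$ is necessary, apart from the two constants in the exponent. This determines the best attainable accuracy up to a universal factor, which does not depend even on $d$. A polynomial time version loses at most a factor of order $\sqrt{\log(e+\sigma/\Delta)}$ in $\eps$ and gives reach $c\tau/d^2$. The theorem of Fefferman, Ivanov, Lassas and Narayanan which these results strengthen requires $\eps=0$ and $\Delta\ge Cd\sigma^2/\tau$, and gives reach $c\tau/d^6$.
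\end{abstract}

\tableofcontents

\section{Introduction}

Manifold learning starts from the premise that data with many coordinates often have few degrees of freedom, and so lie close to a submanifold of small dimension. One would like to recover this submanifold together with a good lower bound on its reach, because projecting onto the result is then a stable way to denoise the data. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} showed how to do so when every observation is a point of the manifold plus a small Gaussian error.

Measured data seldom follow such a model without exception. A collection of Cryo-EM images, for example, contains pictures of ice and of broken particles, and these obey no known law. Fitting procedures built on local averages are sensitive to such points, especially in high dimension: a typical noise vector has length $\sigma\sqrt n$, which may be far larger than the manifold, so an outlier cannot be recognized by its distance from the other points. This paper answers the following question. If some of the observations have been replaced by an adversary, how accurately can we still fit a manifold of large reach?

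\subsection{A note on constants}
We fix an absolute constant $\kappa\ge2$, which will bound the sampling density. The letters $c,C$, with or without indices, stand for positive constants that depend on nothing but $\kappa$. In particular they are independent of $d$ and $n$. Constants without indices may change from line to line.

\subsection{Model}
Let $1\le d<n$. Let $\MM\subset\R^n$ be a compact $d$-dimensional $C^2$ submanifold without boundary, of volume at most $V$ and reach at least $\tau$. The latter means that each point at distance less than $\tau$ from $\MM$ has a unique nearest point in $\MM$. Let $\mu$ be a probability measure on $\MM$ whose density with respect to the volume measure $\lambda_\MM$ satisfies
\begin{equation}\label{eq:density}
\frac1{\kappa V}\le\frac{d\mu}{d\lambda_\MM}\le\frac\kappa V .
\end{equation}
No continuity of the density is assumed. The \emph{clean sample} is
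\[
y_i^*=x_i+\xi_i,\qquad i=1,\dots,N,
\]
where the $x_i\sim\mu$ and the $\xi_i\sim\mathcal N(0,\sigma^2I_n)$ are all independent and $\sigma>0$. We observe points $y_1,\dots,y_N\in\R^n$, about which we know only that $y_i\ne y_i^*$ for at most $\eps N$ indices. These indices are called \emph{corrupted}. The numbers $d,V,\tau,\sigma$ are known.

We say that a procedure achieves a goal \emph{with probability at least $1-\eta$} if there is an event of at least this probability, determined by the $x_i$ and $\xi_i$, on which it achieves the goal for every permitted choice of $y_1,\dots,y_N$. Thus the adversary may know $\MM$, the clean sample and the procedure.

Let $\omega_d$ be the volume of the unit ball of $\R^d$, and let $\dH$ be the Hausdorff distance. For a target accuracy $\Delta$ put
\begin{equation}\label{eq:ab}
\alpha=\frac{\omega_d(\tau\Delta)^{d/2}}V\exp\Big(-C_0d-C_0\frac{d^2\sigma^2}{\tau\Delta}\Big),\qquad
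\beta=\frac\Delta{\sigma+\Delta},\qquad K=1+\frac V{\omega_d\tau^d}.
\end{equation}
The first factor of $\alpha$ is roughly the mass of a bump of height $\Delta$ and curvature $1/\tau$. The exponential is the cost of locating such a bump through the tangential part of the noise, and $\beta$ measures how visible the bump is through the normal part. Let $\Lambda=1$ if $n\sigma^2\le c_0\tau^2$, and $\Lambda=1+K\sigma^2/\tau^2$ otherwise. We can now state the main result.

\begin{theorem}\label{thm:main}
There are constants $C_0,c_0$ with the following property. Let $0<\eta\le1/2$, and suppose that
\begin{gather}
\sigma^2(d+\log K)\le c_0\tau^2,\qquad \frac{d^2\sigma^4}{c_0\tau^3}\le\Delta\le c_0\tau,\label{eq:range}\\
\eps\le\alpha\beta,\qquad N\ge\frac{\Lambda}{\alpha\beta^2}\Big(n+\log\frac1{\alpha\eta}\Big).\label{eq:epsN}
\end{gather}
Then from $y_1,\dots,y_N$ we can construct, with probability at least $1-\eta$, a compact $d$-dimensional $C^\infty$ submanifold $\MM_o\subset\R^n$ without boundary such that
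\[
\dH(\MM_o,\MM)\le\Delta,\qquad \reach(\MM_o)\ge0.99\,\tau .
\]
\end{theorem}

None of the three factors in the bound on $\eps$ can be removed.

\begin{theorem}\label{thm:lower}
There are constants $C_0',c_0'$ with the following property. Suppose that $V\ge e^{C_0'd}\omega_d\tau^d$ and $d^2\sigma^4/\tau^3\le\Delta\le c_0'\tau$, and put
\[
\alpha'=\frac{\omega_d(\tau\Delta)^{d/2}}V\exp\Big(C_0'd-c_0'\frac{d^2\sigma^2}{\tau\Delta}\Big).
\]
If $\eps\ge\alpha'\beta$, or if $N\le1/(\alpha'\beta^2)$, then no procedure produces a set within Hausdorff distance $\Delta$ of $\MM$ with probability at least $3/4$ for all $(\MM,\mu)$ in the model. This remains true if $\log(d\mu/d\lambda_\MM)$ is required to be $(1/\tau)$-Lipschitz.
\end{theorem}

The difference between $\alpha$ and $\alpha'$ amounts to multiplying $\Delta$ by a constant. Solving for $\Delta$ therefore gives the accuracy that can be reached with unlimited data.

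\begin{corollary}\label{cor:rate}
For $\eps>0$ let
\[
\Delta_0=\frac1\tau\Big(\frac{\eps V}{\omega_d}\Big)^{2/d},\qquad
\Delta_1=\Delta_0+\sigma^{\frac2{d+2}}\Delta_0^{\frac d{d+2}},\qquad
\Delta_*=\Delta_1+\frac{d\sigma^2/\tau}{\log\big(e+d\sigma^2/(\tau\Delta_1)\big)} .
\]
Suppose that $\sigma^2(d+\log K)\le c_0\tau^2$, $V\ge e^{C_0'd}\omega_d\tau^d$ and $Cd^2\sigma^4/\tau^3\le\Delta_*\le c\tau$. Then accuracy $C_*\Delta_*$ is attainable with probability $3/4$ for all large $N$, and accuracy $\Delta_*/C_*$ is attainable for no $N$.
\end{corollary}

The procedure of Theorem~\ref{thm:main} involves searches for which we give no time bound. It has an efficient counterpart. We count operations on real numbers. Rounding, evaluating an elementary function or the explicit kernel of Section~\ref{sec:weights}, and diagonalizing a symmetric matrix are regarded as basic operations.

\begin{theorem}\label{thm:poly}
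Let $D=\min\big(n,(C_0d)^dK\big)+\log K$. In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that
\[
\sigma\le c_0d^{-2}D^{-1/2}\tau,\qquad \Delta\le c_0\tau/d^2,\qquad \eps\le\frac{\alpha\beta}{\sqrt{\log(e/\beta)}} .
\]
Then the conclusion of Theorem~\ref{thm:main} holds, with $c\tau/d^2$ in place of $0.99\tau$, for an algorithm that uses $(nN)^C$ operations. It describes $\MM_o$ as the zero set of a map that can be evaluated in $(nN)^C$ operations.
\end{theorem}

\begin{remark}
For fixed $d,V,\tau$ and $\eta$, accuracy of order $\sigma^2$ survives a corrupted fraction of order $\sigma^{d+1}$ and no more, in every ambient dimension. It is reached with $O(\sigma^{-d-2}(n+\log\sigma^{-1}))$ samples.
\end{remark}

\begin{remark}
The dependence on $d$ is of interest already for $\eps=0$. The tangential noise multiplies the sample size by $\exp(\Theta(d^2\sigma^2/(\tau\Delta)))$. This is $e^{O(d)}$ exactly when $\Delta$ is at least of order $d\sigma^2/\tau$. Thus the accuracy $d\sigma^2/\tau$ of \cite{FILN}, with its factor $d$, marks the point at which deconvolution becomes expensive.
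\end{remark}

\subsection{A survey of related work}

Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} treated manifold estimation under Gaussian noise of a fixed variance as a deconvolution problem, and showed that the error decays only logarithmically in $N$. For small noise, smooth manifolds with error $O(\sigma)$ were constructed in \cite{putative,YX}, and error $O(\sigma^2)$ was reached in \cite{FILN} with about $\sigma^{-d-4}$ samples. Yao, Su, Li and Yau \cite{YSLY} obtained error $O(\sigma^2\log\sigma^{-1})$ from $O(\sigma^{-d-3})$ samples, and Li and Yao \cite{LY} identified the leading bias of a local mean. Qiao and Yao \cite{QY} showed that, for fixed $d$ and $n$, error $O(\sigma^2)$ is attained with order $\sigma^{-d-2}\log\sigma^{-1}$ samples and is minimax at that sample size. Large noise is treated in \cite{large} for manifolds satisfying a convexity condition, again with reach $c\tau/d^6$. None of these papers allows adversarial corruption.

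For data without additive noise, outliers drawn from a uniform distribution were studied in \cite{GPVW,AL}. The closest robust result is due to Aamari and Knop \cite{AK}. They consider noiseless data accessed through averages of bounded functions, each perturbed adversarially by $\eps$. They prove that accuracy of order $\eps^{2/(d+1)}$ is attainable and that order $\eps^{2/d}$ cannot be beaten. In our model, where the points themselves are seen, the exponent $2/d$ is attained for small $\sigma$, and Corollary~\ref{cor:rate} describes how noise changes it.

\medskip
\noindent{\bf Comparison with the results of \cite{FILN}.}
Theorem~1.1 of \cite{FILN} assumes $\eps=0$, a Lipschitz log-density and $\Delta\ge Cd\sigma^2/\tau$. It also needs $\tau^2/\sigma^2$ to exceed roughly $d^C\min(n,C^{d^2}K^{1+d/2})$. It gives reach $c\tau/d^6$ from
\[
\Big(n+\frac{d\tau}\Delta\Big)\frac{d\tau}{\Delta}\cdot\frac{d^{d/2}\,V}{\omega_d(\tau\Delta)^{d/2}}
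\]
samples, times logarithmic factors. We remove the first two assumptions, and we lower the limit on $\Delta/\tau$ from order $d\sigma^2/\tau^2$ to the square of this. Our condition on $\sigma$ is weaker whenever $K\le e^n$, a restriction which the proof in \cite{FILN} also makes. In the range of \cite{FILN} we have $\Lambda\le C$ and $\beta^{-2}\le4\tau/\Delta$, so our sample size is no larger, up to a constant. Unlike \cite{FILN}, where an upper bound suffices, we use the exact value of $\sigma$.

\medskip
\noindent{\bf Sources of the methods.}
The passage from a coarse net to a refined net by averaging over cylinders, and the form of the equation in Section~\ref{sec:glue}, come from \cite{putative,FILN}. Alternating between tangent planes and positions is also the approach of \cite{PS,AS,AK}. Our weights are deconvolution kernels in the sense of \cite{FT,GPVW}, built from Jackson's kernel. The factor $d$ in their bandwidth is the one familiar from Jackson's theorem in several variables \cite{NS}.

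The coarse net uses a variant of Tukey's depth, whose robustness is analyzed in \cite{CGR}. Characteristic functions were used for robust mean estimation in \cite{Bahmani}. Section~\ref{sec:poly} adapts the spectral reweighting of \cite{DKK} and the whitened filter of \cite{SIFT}. The lower bound combines moment matching for Gaussian mixtures \cite{WY} with the Borsuk--Ulam theorem, a standard tool for lower bounds in approximation theory \cite{DHM}.

\subsection{Overview of the sections}
\begin{enumerate}
\item Section~\ref{sec:prelim} collects geometric and probabilistic facts.
\item In Section~\ref{sec:coarse} we find a finite set within distance $c\tau$ of $\MM$. Only projections of the data on a bounded number of lines are used at a time, so the length of the noise plays no role.
\item In Section~\ref{sec:weights} we build bounded weights which, after smoothing by the noise, concentrate on a disc of radius about $\sqrt{\tau\Delta}$.
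\item In Section~\ref{sec:refine} we halve the error of a net, repeatedly. Each step uses averages of bounded functions, so every corrupted point has limited influence. We round all base points and planes to lattices, which lets a single event cover every course the adversary can force on the procedure.
\item In Section~\ref{sec:output} we pass from the last net to a manifold.
\item In Section~\ref{sec:poly} we replace the searches by efficient routines.
\item In Section~\ref{sec:lower} we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}.
\end{enumerate}

\section{Geometric and probabilistic preliminaries}\label{sec:prelim}

From now on lengths are scaled so that $\tau=1$. Balls $B(x,t)$ are closed, and a set is \emph{$t$-separated} if its points are at mutual distances greater than $t$. For a linear subspace $S$, let $P_S$ be the orthogonal projection onto $S$, and let $P_S^\perp=I-P_S$. A \emph{plane} is a linear subspace of dimension $d$. For planes $S,T$, the operator norm $\|P_S-P_T\|$ is the largest distance from a unit vector of $S$ to $T$. We write $T_x$ for the tangent plane of $\MM$ at $x$, and $P_x=P_{T_x}$. If $\dist(p,\MM)<1$, then $x_p$ is the point of $\MM$ nearest to $p$. Finally,
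\[
m(t)=\omega_dt^d/V .
\]

By Federer's criterion \cite[Theorem 4.18]{Federer}, a compact submanifold has reach at least $t$ if and only if $|P_x^\perp(x'-x)|\le|x'-x|^2/(2t)$ for all its points $x,x'$. By \cite{BLW}, the largest angle $\theta$ between $T_x$ and $T_{x'}$ then satisfies $\sin(\theta/2)\le|x-x'|/(2t)$. Hence
\begin{equation}\label{eq:reach}
|P_x^\perp(x'-x)|\le\tfrac12|x'-x|^2,\qquad\|P_x-P_{x'}\|\le|x-x'|\qquad(x,x'\in\MM).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chart}
Let $x_0\in\MM$, and let $T$ be a plane with $\|P_T-P_{x_0}\|\le1/8$. Then $|P_T(x-x')|\ge|x-x'|/2$ for $x,x'\in\MM\cap B(x_0,1/8)$. For $0<t\le1/8$, the image of $\MM\cap B(x_0,t)$ under $x\mapsto P_T(x-x_0)$ contains $T\cap B(0,t/2)$.
\end{lemma}

In particular $P_T$ multiplies volumes on $\MM\cap B(x_0,1/8)$ by a factor between $2^{-d}$ and $1$. With \eqref{eq:density} this gives
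\begin{equation}\label{eq:mass}
\kappa^{-1}2^{-d}m(t)\le\mu(B(x,t))\le\kappa2^dm(t)\qquad(x\in\MM,\ t\le1/8).
\end{equation}
So $m(1)\le e^{Cd}$, and a $t$-separated subset of $\MM$ has at most $e^{Cd}Kt^{-d}$ points.

\begin{lemma}\label{lem:noise}
Let $1\le j\le n$ and $\sigma^2j\le ct^2$. With probability at least $1-\eta/10$, every subspace $S$ of dimension at most $j$ satisfies
\[
\#\{i:|P_S\xi_i|>t\}\le C\frac{\sigma^2}{t^2}\Big(jn+\log\frac1\eta\Big)+Ne^{-ct^2/\sigma^2}.
\]
\end{lemma}

We use the inequalities of Chernoff and Bernstein, symmetrization, the contraction principle, and the following form of Talagrand's inequality; see \cite{BLM} for all of them. Consider a separable family of functions bounded by $U$ and of variance at most $v$. Let $Z$ be the supremum of the absolute differences between their empirical means over $N$ independent samples and their expectations. Then, with probability at least $1-e^{-t}$,
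\begin{equation}\label{eq:tal}
Z\le C\big(\E Z+\sqrt{vt/N}+Ut/N\big).
\end{equation}

\subsection*{The choice of parameters}
Sections~\ref{sec:coarse}--\ref{sec:poly} assume the hypotheses of Theorem~\ref{thm:main}. We first choose small constants $s_0$ and $c_1\le1/4$, and then $c_2$ much smaller than $c_1$. After that $C_0$ is chosen large, and last $c_0$ is chosen small. In these sections the unindexed constants do not depend on $C_0$ or $c_0$. Put
\[
h=\sqrt{c_2\Delta},\qquad m=m(\sqrt\Delta),\qquad \Gamma=\exp(d+d^2\sigma^2/\Delta),\qquad\text{so that}\quad\alpha=m\Gamma^{-C_0}.
\]
Factors $e^{Cd}$ and powers of $d$ are bounded by $\Gamma^C$, and $\Gamma^{C-C_0/2}$ is as small as we please. For each constant $c$ that occurs below,
\begin{equation}\label{eq:param}
\alpha K\le\Delta^{d/2},\qquad Ke^{-c/\sigma^2}\le\alpha\beta^2 .
\end{equation}
The first inequality holds because $\alpha K=\Delta^{d/2}(1+m(1))\Gamma^{-C_0}$. For the second, we have $\beta\ge\Delta$ and $d\log(1/\Delta)\le2d/\sqrt\Delta\le2\sqrt{c_0}/\sigma^2$. So \eqref{eq:range} gives
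\[
\log\frac K{\alpha\beta^2}\le2\log K+3d\log\frac1\Delta+C_0d+C_0\frac{d^2\sigma^2}\Delta\le\frac{CC_0\sqrt{c_0}}{\sigma^2}.
\]

\section{Obtaining a coarse net of $\MM$}\label{sec:coarse}

Let $s=s_0$, $\de_0=60s$ and $k=\lceil\kappa2^d/m(s)\rceil$. By \eqref{eq:mass}, a ball of radius $s$ centered on $\MM$ has mass at least $1/k$. Hence a $2s$-separated subset of $\MM$ has at most $k$ points. For the analysis, fix a maximal such subset $X$. Since $\Delta\le s^2$,
\begin{equation}\label{eq:k}
k\le(C/s)^dK,\qquad \alpha k\le\Gamma^{C-C_0}.
\end{equation}

\begin{definition}
An index $i$ is \emph{exceptional} for unit vectors $v_1,\dots,v_k$ and a plane $T$ if it is corrupted, or $|\ip{v_j}{\xi_i}|>s_0$ for some $j$, or $|P_T\xi_i|>s_0$.
\end{definition}

\begin{lemma}\label{lem:event}
With probability at least $1-\eta/2$ the following hold, with $\eps_1=e^{Cd}\alpha\beta$.
\begin{enumerate}
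\item[(a)] Each ball $B(x,s)$, $x\in X$, contains at least $N/(2k)$ of the points $x_i$.
\item[(b)] For any $v_1,\dots,v_k$ and $T$, at most $\eps_1N$ indices are exceptional.
\end{enumerate}
\end{lemma}
\begin{proof}
By Chernoff's inequality (a) fails with probability at most $ke^{-N/(8k)}$. This is at most $\eta/4$ by \eqref{eq:epsN} and \eqref{eq:k}. For (b), apply Lemma~\ref{lem:noise} with $t=s_0$. Take $j=n$ if $n\sigma^2\le c_0$, and otherwise use it for $j=1$ and for $j=d$. In both cases the number of uncorrupted exceptional indices is at most
\[
e^{Cd}\big(\Lambda(n+\log(1/\eta))+KNe^{-c/\sigma^2}\big)\le2e^{Cd}\alpha\beta^2N,
\]
by \eqref{eq:epsN} and \eqref{eq:param}. There are at most $\alpha\beta N$ corrupted indices.
\end{proof}

Call $p\in\R^n$ \emph{deep} if, for any unit vectors $v_1,\dots,v_k$, at least $N/(4k)$ of the observations satisfy $\ip{v_j}{y_i-p}\le2s$ for all $j$. Let $A_0$ be a maximal $48s$-separated set of deep points.

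\begin{lemma}\label{lem:coarse}
On the event of Lemma~\ref{lem:event}, $|A_0|\le k$ and $\dH(A_0,\MM)\le\de_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:k}, $\eps_1\le1/(10k)$. Every $x\in X$ is deep, since each nonexceptional $i$ with $x_i\in B(x,s)$ satisfies the required inequalities. Now let $\dist(p,\MM)>5s$, and take the vectors $v_x=(x-p)/|x-p|$, $x\in X$. If $i$ is not exceptional and $x\in X$ is within $2s$ of $x_i$, then $\ip{v_x}{y_i-p}\ge|x-p|-3s>2s$. So $p$ is not deep.

In particular, the set $Y$ of deep points has the following property:
\begin{equation}\label{eq:Y}
\text{$Y$ lies within $23s$ of $\MM$, and meets $B(x,8s)$ for every $x\in X$.}
\end{equation}
This is all that we need. The points $x_a$, $a\in A_0$, are $2s$-separated, so $|A_0|\le k$. Every point of $\MM$ is within $2s+8s+48s$ of $A_0$.
\end{proof}

\section{Computing the weights}\label{sec:weights}

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_d)$. We need a bounded function $W$ for which $W*\phi$ is essentially a positive bump of radius $h$, even when $h$ is much smaller than the tangential noise $\sigma\sqrt d$.

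\begin{lemma}\label{lem:kernel}
There is a radial function $W:\R^d\to[-1,1]$, vanishing outside the ball of radius $R=C(h+d\sigma^2/h)$, such that $H=W*\phi$ can be written as $H_0+H_1$, where $H_0\ge0$ vanishes outside $B(0,h)$ and
\[
\int H_0\ge\Gamma^{-C}\omega_dh^d,\qquad\int|H_1(u)|\Big(1+\frac{|u|^2}{h^2}\Big)du\le\frac1{2\kappa^22^d}\int H_0 .
\]
\end{lemma}
\begin{proof}
In this proof we rescale so that $h=1$, and we write $\Gamma_1=\exp(d+d^2\sigma^2)$ in the new units. Then $\Gamma_1\le\Gamma^C$. Let $\gamma=1/(4\kappa^22^d)$ and $v=2\sigma^2+2/d$. For a large constant $a$ put
\[
J(u)=\Big(\frac{\sin a|u|}{a|u|}\Big)^{4d},\qquad G(u)=J(u)e^{-|u|^2/(2v)} .
\]
For $|u|\le1/a$ we have $G\ge(\sin1)^{4d}e^{-d/4}\ge3^{-d}$. Thus $I_0:=\int_{|u|\le1}G\ge(3a)^{-d}\omega_d$. If $a$ is large enough, then
\begin{equation}\label{eq:tail}
\int_{|u|>1}G(u)(1+|u|^2)\,du\le\frac{2d\,\omega_d}{3d-2}\,a^{-4d}\le\gamma I_0 .
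\end{equation}

Next we deconvolve $G$. For complex $w$ we have $|\sin w/w|\le e^{|\operatorname{Im}w|}$, and for $z\in\mathbb C^d$ we have $|\operatorname{Im}(\sum z_j^2)^{1/2}|\le|\operatorname{Im}z|$. So $J$ extends to an entire function bounded by $e^{4ad|\operatorname{Im}z|}$. By the Paley--Wiener theorem,
\[
J(u)=\int_{|\theta|\le4ad}e^{i\ip\theta u}\widehat J(\theta)\,d\theta,\qquad|\widehat J|\le\int J\le2\omega_d .
\]
As $\omega_d\le(2\pi e/d)^{d/2}$, it follows that $\int|\widehat J|\le e^{Cd}$. Put $v'=v-\sigma^2\in[v/2,v]$. Completing the square shows that $e^{i\ip\theta u-|u|^2/(2v)}$ is the convolution of $\phi$ with
\[
\Big(\frac v{v'}\Big)^{d/2}\exp\Big(-\frac{|u|^2}{2v'}+i\frac v{v'}\ip\theta u+\frac{v\sigma^2|\theta|^2}{2v'}\Big).
\]
Integrating against $\widehat J$ gives a real radial function $W_0$ with $W_0*\phi=G$ and $|W_0(u)|\le M_0e^{-|u|^2/(2v)}$, where $M_0=\Gamma_1^C$.

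Finally we truncate. Since $dv=2(1+d\sigma^2)$ and $\omega_d\ge d^{-d/2}$,
\begin{align*}
\int\big|(W_0\mathbf 1_{|\cdot|>R})*\phi\big|\,(1+|u|^2)\,du
&\le M_0\int_{|u|>R}(1+|u|^2+d\sigma^2)e^{-|u|^2/(2v)}du\\
&\le M_0e^{-R^2/(4v)}(1+3dv)(4\pi v)^{d/2}\le\Gamma_1^Ce^{-R^2/(4v)}\omega_d .
\end{align*}
For $R=C'(1+d\sigma^2)$ we have $e^{-R^2/(4v)}=\Gamma_1^{-C'^2/8}$. So the last bound is at most $\gamma I_0$ if $C'$ is large. Together with \eqref{eq:tail}, this proves the lemma for $W=W_0\mathbf 1_{|\cdot|\le R}/M_0$ and $H_0=G\mathbf 1_{|\cdot|\le1}/M_0$.
\end{proof}

By \eqref{eq:range} and the definition of $\Gamma$,
\begin{equation}\label{eq:R}
R\le C\sqrt{c_0},\qquad (R/h)^d\le\Gamma^C .
\end{equation}

\section{Refining the net}\label{sec:refine}

A \emph{level} is a number $\de=2^{-j}\de_0$, $j=0,1,\dots$, with $\de>c_1\Delta$. Given a level $\de$ and a finite set $A$ with $\dH(A,\MM)\le\de$, we shall construct a finite set $A^+$ with $\dH(A^+,\MM)\le\de/2$.

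\subsection{Learning the tangent planes}

\begin{lemma}\label{lem:tangent}
Let $\dH(A,\MM)\le\de\le\de_0$ and $a\in A$. There is a plane $T_a$ such that $\dist(a'-a,T_a)\le10\de$ for all $a'\in A\cap B(a,3\sqrt\de)$. Any such plane satisfies
\begin{equation}\label{eq:tangent}
\|P_{T_a}-P_{x_a}\|\le22\sqrt\de .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:reach}, $|P_{x_a}^\perp(a'-a)|\le2\de+(3\sqrt\de+2\de)^2/2\le10\de$, so $T_{x_a}$ qualifies. Let $e\in T_{x_a}$ be a unit vector. Lemma~\ref{lem:chart} and \eqref{eq:reach} give $x\in\MM$ with $|x-x_a-\sqrt\de\,e|\le2\de$. Hence
\begin{equation}\label{eq:dirs}
|a'-a-\sqrt\de\,e|\le4\de\quad\text{for some }a'\in A\cap B(a,3\sqrt\de).
\end{equation}
It follows that $\dist(e,T_a)\le14\sqrt\de$.
\end{proof}

\subsection{Controlling the distance of a corrected point to $\MM$}

\begin{definition}
A triple $(\de,p,T)$ is \emph{admissible} if $\de$ is a level and
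\begin{enumerate}
\item[(i)] $p\in\frac\de{20\sqrt n}\Z^n$ and $\dist(p,\MM)\le4\de$;
\item[(ii)] $T$ is a plane spanned by $d$ vectors of length at most $2$ from $\sqrt{\de/(nd)}\,\Z^n$, and $\|P_T-P_{x_p}\|\le30\sqrt\de$.
\end{enumerate}
\end{definition}

The set of admissible triples does not depend on the data. To count it, note that for $b\ge1$ a ball of radius $b\sqrt n$ contains at most $(Cb)^n$ points of $\Z^n$, by comparison of volumes. Covering $\MM$ by balls of radius $\de$ leaves at most $K(C/\de)^dC^n$ choices of $p$. Each spanning vector of $T$ lies within $60\sqrt\de$ of $T_{x_p}\cap B(0,2)$, which leaves $(C/\de)^d(C\sqrt d)^n$ choices for it. By \eqref{eq:param}, $K/\Delta\le\alpha^{-2}$. Hence, for
\[
t=Cd^2\Big(n+\log\frac1{\alpha\eta}\Big),
\]
the number of admissible triples is at most $9^{-n}e^t\eta/100$.

Fix an admissible triple, identify $T$ with $\R^d$, and let $r=1/20$. Since $|y_i-p|$ may be large for all $i$, we localize by half-spaces. Put $\chi_p(y)=1$ if $|y-p|\le|y-a|$ for all $a\in A_0$ with $|a-p|\ge r$, and $\chi_p(y)=0$ otherwise. Define
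\[
w_i=W(P_T(y_i-p))\,\chi_p(y_i),\qquad z_i=P_T^\perp(y_i-p),\qquad\widehat w=\frac1N\sum_iw_i,
\]
\[
L=\sigma+200\de,\qquad\psi(x)=Le^{\sigma^2/(2L^2)}\sin(x/L).
\]
Let $b(p,T)$ be any vector $b\in T^\perp$ such that
\begin{equation}\label{eq:b}
\Big|\frac1N\sum_iw_i\psi(\ip\nu{z_i})-\widehat w\ip\nu b\Big|\le\frac{\widehat w\de}{40}\qquad\text{for all unit }\nu\in T^\perp .
\end{equation}

\begin{proposition}\label{prop:local}
On the event of Lemma~\ref{lem:event}, and outside a further event of probability $\eta/4$, the following holds for all admissible triples. The vector $b(p,T)$ exists, and
\begin{equation}\label{eq:local}
|b(p,T)-P_T^\perp(x_0-p)|\le\de/20\qquad\text{for every }x_0\in\MM\cap B(p,4\de).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: comparison with the clean sample.} Put
\[
w_i^*=W(P_T(y_i^*-p))\,\mathbf 1_{|x_i-p|\le2r},\qquad z_i^*=P_T^\perp(y_i^*-p).
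\]
These pairs are independent and identically distributed, and the adversary has no influence on them. We claim that
\begin{equation}\label{eq:compare}
(w_i,z_i)=(w_i^*,z_i^*)\quad\text{for all but at most $\eps_1N$ indices.}
\end{equation}
Let $i$ be nonexceptional for $T$ and the vectors $v_a=(a-p)/|a-p|$, where $a\in A_0$ and $|a-p|\ge r$. Then $y_i=y_i^*$, and there are three cases.

If $|x_i-p|\le r/4$, then $\ip{v_a}{y_i-p}\le r/4+s_0\le|a-p|/2$ for all these $a$, so $\chi_p(y_i)=1$. If $|x_i-p|>2r$, take $a\in A_0$ within $\de_0$ of $x_i$. Then $|a-p|\ge r$ and $\ip{v_a}{y_i-p}\ge|a-p|-\de_0-s_0>|a-p|/2$, so $\chi_p(y_i)=0$. In the remaining case, Lemma~\ref{lem:chart} and \eqref{eq:R} give
\[
|P_T(y_i-p)|\ge(r/4-4\de)/2-4\de-s_0>R,
\]
so $w_i=w_i^*=0$. This proves \eqref{eq:compare}.

\emph{Step 2: the local picture.} Let $x_0\in\MM\cap B(p,4\de)$ and $b_0=P_T^\perp(x_0-p)$. Then $|b_0|\le4\de$ and $\|P_T-P_{x_0}\|\le31\sqrt\de$. For $x\in\MM\cap B(p,2r)$ write $u=P_T(x-p)$. By Lemma~\ref{lem:chart}, $f=P_T^\perp(x-p)$ is a function of $u$, and $|x-x_0|\le2|u|+8\de$. So \eqref{eq:reach} gives
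\begin{equation}\label{eq:f}
|f-b_0|\le C(\de^{3/2}+\sqrt\de\,|u|+|u|^2)\le10^{-3}\de\,(1+|u|^2/h^2).
\end{equation}
The second inequality holds because $\de\le60s_0$ and $h^2/\de\le c_2/c_1$ are small.

Let $\varrho$ be the Lebesgue density of the image of $\mu|_{B(p,2r)}$ under $x\mapsto u$. By Lemma~\ref{lem:chart}, $\varrho\le\kappa2^d/V$ everywhere and $\varrho\ge1/(\kappa V)$ on $B(0,h)$. Lemma~\ref{lem:kernel} then gives $\int|H_1|(1+|u|^2/h^2)\varrho\le\frac12\int H_0\varrho$. Hence $\bar w:=\E w^*=\int H\varrho$ satisfies
\begin{equation}\label{eq:wbar}
\bar w\ge\tfrac12\int H_0\varrho\ge\Gamma^{-C}m,\qquad\int|H|\,(1+|u|^2/h^2)\,\varrho\le5\bar w .
\end{equation}
If $w^*\ne0$, then $u\in B(-P_T\xi,R)$. Conditioning on $\xi$, and using \eqref{eq:R}, \eqref{eq:f} and $\E|P_T\xi|^4\le3d^2\sigma^4$, we get
\begin{equation}\label{eq:B}
\mathbb P(w^*\ne0\mid\xi)\le\kappa2^dm(R)\le\bar m:=\Gamma^Cm,\qquad\E\big[\mathbf 1_{w^*\ne0}|f|^2\big]\le\Gamma^Cm\de^2 .
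\end{equation}

\emph{Step 3: the bias.} Let $\nu\in T^\perp$ be a unit vector. The variables $x$, $P_T\xi$ and $\ip\nu\xi$ are independent, and $\E\psi(a+\ip\nu\xi)=L\sin(a/L)$ for real $a$. Therefore
\[
\E\big[w^*\psi(\ip\nu{z^*})\big]=\int H(u)\,L\sin\frac{\ip\nu{f(u)}}L\,\varrho(u)\,du .
\]
Moreover
\[
\Big|L\sin\frac{\ip\nu f}L-\ip\nu{b_0}\Big|\le|f-b_0|+\frac{|b_0|^3}{6L^2}\le2\cdot10^{-3}\de\,(1+|u|^2/h^2).
\]
By \eqref{eq:wbar}, the expectation differs from $\bar w\ip\nu{b_0}$ by at most $\bar w\de/100$.

\emph{Step 4: the fluctuations.} By \eqref{eq:epsN}, $t/N\le Cd^2\alpha\beta^2$. Also $\de>c_1\Delta$. Hence
\begin{equation}\label{eq:theta}
\vartheta:=\sqrt{\bar mt/N}+t/N\le\Gamma^{C-C_0/2}m\beta,\qquad L\beta\le\Delta+200\de\le C\de .
\end{equation}
The functions $w^*\psi(\ip\nu{z^*})$ are bounded by $2L$ and have variance at most $4L^2\bar m$. The map $x\mapsto w\psi(x/w)$ is $2$-Lipschitz and vanishes at $0$. So, by symmetrization and contraction, the expected supremum over $\nu$ of the deviation of their empirical means is at most
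\[
C\sqrt{\E|w^*z^*|^2/N}\le\Gamma^C\sqrt{m(\de^2+n\sigma^2)/N}\le\Gamma^CL\vartheta .
\]
By \eqref{eq:tal}, the supremum is at most $\Gamma^CL\vartheta$ with probability at least $1-e^{-t}$. In the same way the empirical mean of $w^*$ is within $C\vartheta$ of $\bar w$. With probability at least $1-\eta/4$ these bounds hold for all admissible triples.

By \eqref{eq:compare}, removing the stars changes the two averages by at most $4L\eps_1$ and $2\eps_1$. In view of \eqref{eq:wbar} and \eqref{eq:theta}, for large $C_0$ we obtain
\begin{equation}\label{eq:what}
\Big|\frac1N\sum_iw_i\psi(\ip\nu{z_i})-\E\big[w^*\psi(\ip\nu{z^*})\big]\Big|\le\frac{\bar w\de}{1000},\qquad|\widehat w-\bar w|\le\frac{\bar w}{1000}.
\end{equation}
With Step 3, this shows that $b_0$ satisfies \eqref{eq:b}. Since $\widehat w>0$, any two solutions of \eqref{eq:b} are within $\de/20$ of each other.
\end{proof}

\subsection{Halving the error}

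\noindent\underline{Algorithm Refine.} The input is a level $\de$ and a finite set $A$. For each $a\in A$:
\begin{enumerate}
\item Find $T_a$ as in Lemma~\ref{lem:tangent}. Round an orthonormal basis of $T_a$ to $\sqrt{\de/(nd)}\,\Z^n$, and let $T$ be the span of the rounded vectors.
\item Take a cubic lattice of mesh $\de/(5\sqrt d)$ in $T$. For each of its points $v$ with $|v|\le2\de$, round $a+v$ to a point $p\in\frac\de{20\sqrt n}\Z^n$, and put $p+b(p,T)$ into $A^+$.
\end{enumerate}

\begin{lemma}\label{lem:halve}
Suppose that $\dH(A,\MM)\le\de$, that the planes $T_a$ satisfy \eqref{eq:tangent}, and that \eqref{eq:local} holds for all admissible triples. Then $\dH(A^+,\MM)\le\de/2$ and $|A^+|\le e^{Cd}|A|$.
\end{lemma}
\begin{proof}
Rounding changes the basis matrix by at most $\sqrt\de/2$ in Frobenius norm, so $\|P_T-P_{T_a}\|\le\sqrt\de/2$. It moves $a+v$ by at most $\de/40$. So $|p-a|\le3\de$ and $|x_p-x_a|\le8\de$, and all the triples that occur are admissible.

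Apply \eqref{eq:local} with $x_0=x_p$. Since $p-x_p$ is orthogonal to $T_{x_p}$,
\[
|p+b(p,T)-x_p|\le\de/20+|P_T(p-x_p)|\le\de/20+120\de^{3/2}\le\de/2 .
\]
Conversely, let $x_0\in\MM$. Choose $a\in A$ within $\de$ of $x_0$, and a lattice point $v$ within $\de/10$ of $P_T(x_0-a)$. The corresponding $p$ has $|p-x_0|\le4\de$ and $|P_T(p-x_0)|\le\de/8$. So \eqref{eq:local} gives $|p+b(p,T)-x_0|\le\de/2$. Finally, there are at most $e^{Cd}$ points $v$ for each $a$.
\end{proof}

\section{The output manifold}\label{sec:output}

Starting from $A_0$, we apply Refine at each level in turn. With probability at least $1-\eta$ we end with a finite set $A$ such that $\dH(A,\MM)\le c_1\Delta$.

\subsection{A manifold of nearly optimal reach}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\MM_o$ be any compact $d$-dimensional $C^\infty$ submanifold without boundary with $\reach(\MM_o)\ge0.99$ and $\dH(\MM_o,A)\le\Delta/2$. Then $\dH(\MM_o,\MM)\le\Delta$. To see that there is such a manifold, we use the smoothing theorem of \cite{KLW}: for every $\gamma>0$, a compact submanifold of reach at least $1$ is within Hausdorff distance $\gamma$ of a $C^\infty$ submanifold of the same dimension and of reach at least $1-\gamma$. Apply it to $\MM$ with $\gamma=\min(\Delta/4,0.01)$.
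\end{proof}

\subsection{A manifold given by an explicit equation}\label{sec:glue}

For Theorem~\ref{thm:poly} we use the equation of \cite{FILN}, with a different partition of unity. Let $\dH(A,\MM)\le\de\le c/d^2$, and suppose that we have planes $T_a$ satisfying \eqref{eq:tangent}. Put $\rho=\sqrt\de$. Let $A'$ be a maximal $\rho$-separated subset of $A$, and let $\Omega=\{z:\dist(z,A')<4\rho\}$. Then $\Omega$ contains $B(x,2\rho)$ for all $x\in\MM$, and lies within $5\rho$ of $\MM$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,5]$ and $0$ on $[6,\infty)$. For a large constant $C_1$ put
\[
\widetilde\varphi_a(z)=\zeta(|z-a|/\rho)\,e^{-C_1d|z-a|^2/\rho^2},\qquad\varphi_a=\widetilde\varphi_a\Big/\sum_{a'\in A'}\widetilde\varphi_{a'}\qquad(a\in A',\ z\in\Omega).
\]
Let $\Pi(z)$ be the spectral projection of $\sum_a\varphi_a(z)P_{T_a}^\perp$ for the eigenvalues greater than $1/2$, and define
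\[
F(z)=\sum_a\varphi_a(z)P_{T_a}^\perp(z-a),\qquad G(z)=\Pi(z)F(z),\qquad\MM_o=\{z\in\Omega:G(z)=0\}.
\]

\begin{proposition}\label{prop:glue}
$\MM_o$ is a compact $d$-dimensional $C^\infty$ submanifold without boundary. It satisfies $\dH(\MM_o,\MM)\le C\de$ and $\reach(\MM_o)\ge c/d^2$.
\end{proposition}
\begin{proof}
Throughout, $j\in\{0,1,2\}$. We have $\|\partial^j\widetilde\varphi_a(z)\|\le(Cd/\rho)^je^{-C_1d|z-a|^2/\rho^2}$. By \eqref{eq:mass}, at most $e^{Cd}$ points of $A'$ lie in $B(z,6\rho)$. If $C_1$ is large, the exponentials with $5\rho<|z-a|\le6\rho$ therefore add up to at most $e^{-16C_1d}\le\sum_a\widetilde\varphi_a(z)$. The quotient rule now gives
\[
\sum_a\|\partial^j\varphi_a(z)\|\le(Cd/\rho)^j .
\]

Let $x\in\MM$, $z\in\Omega\cap B(x,5\rho)$, and $\ell_x(z)=P_x^\perp(z-x)$. For $a\in A'\cap B(z,6\rho)$, \eqref{eq:reach} and \eqref{eq:tangent} give $\|P_{T_a}-P_x\|\le C\rho$ and $|P_{T_a}^\perp(z-a)-\ell_x(z)|\le C\rho^2$. Hence $\|\partial^j(F-\ell_x)\|\le C\rho^2(d/\rho)^j$. Writing $\Pi$ as the integral of the resolvent over the circle of radius $1/2$ about $1$, we see that $\Pi$ is smooth and that $\|\partial^j(\Pi-P_x^\perp)\|\le C\rho(d/\rho)^j$. Since $G-\ell_x=(\Pi-P_x^\perp)F+P_x^\perp(F-\ell_x)$, we obtain
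\begin{equation}\label{eq:G}
|G-\ell_x|\le C\rho^2,\qquad\|\partial G-P_x^\perp\|\le Cd\rho\le1/2,\qquad\|\partial^2G\|\le Cd^2 .
\end{equation}
Also $G(z)=0$ if and only if $P_x^\perp G(z)=0$, because $\|\Pi-P_x^\perp\|<1$.

Taking $x=x_z$, we see that $\MM_o$ lies within $C\rho^2$ of $\MM$. So it is compact, and by \eqref{eq:G} it is a smooth submanifold whose tangent plane at $z$ is $T_z^o=\ker P_x^\perp\partial G(z)$. For $x\in\MM$, the map $v\mapsto v-P_x^\perp G(x+v)$ is a contraction of $T_x^\perp\cap B(0,\rho)$ with values in $B(0,C\rho^2)$. Its fixed point gives a point of $\MM_o$ within $C\rho^2$ of $x$.

Finally let $z,z'\in\MM_o$ and $x=x_z$. The restriction of $P_x^\perp\partial G(z)$ to $T_x^\perp$ has an inverse of norm at most $2$. Thus
\[
\dist(z'-z,T_z^o)\le2|\partial G(z)(z'-z)| .
\]
If $|z-z'|\le\rho$, this is at most $Cd^2|z-z'|^2$ by Taylor's formula. Otherwise \eqref{eq:G} and \eqref{eq:reach} bound it by $C|z-z'|^2+C\rho^2+Cd\rho|z-z'|\le Cd|z-z'|^2$. Federer's criterion gives the bound on the reach.
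\end{proof}

\section{Fitting in polynomial time}\label{sec:poly}

Assume the hypotheses of Theorem~\ref{thm:poly}. We now take $s=s_0/d$, and define $\de_0$, $k$ and $X$ from $s$ as before. Since still $\Delta\le s^2$, both \eqref{eq:k} and Lemma~\ref{lem:event}(a) remain valid.

Let $j=\min(n,40k+d)\le D$. Apply Lemma~\ref{lem:noise} with this $j$ and the two thresholds $s$ and $s_0$. For the first, note that $s^2/\sigma^2\ge s_0^2d^2D/c_0^2$ is a large multiple of $j+\log(100k)$. Using \eqref{eq:epsN} and \eqref{eq:k}, we find that whenever $\dim S\le j$,
\begin{equation}\label{eq:few}
\#\{i:\ i\text{ is corrupted or }|P_S\xi_i|>s\}\le N/(10k).
\end{equation}
For the second threshold the count in Lemma~\ref{lem:noise} is at most $C\alpha\beta^2N$, by \eqref{eq:epsN} and \eqref{eq:param}. Any $k$ vectors and a plane span at most $j$ dimensions. So Lemma~\ref{lem:event}(b) holds with
\[
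\eps_1=C\alpha\beta/\sqrt{\log(e/\beta)} .
\]
We also assume that the matrix $\Xi$ with columns $\xi_i$ has norm at most $3\sigma\sqrt N$. Since $N\ge n$, this fails with probability at most $e^{-N/2}$, by the bounds recalled in Appendix~\ref{app}. Altogether these events fail with probability at most $3\eta/4$.

\subsection{The coarse net}

We first find a subspace $S$ of dimension at most $40k$ that is close to $\MM$. If $n\le40k$, take $S=\R^n$. Otherwise $\sigma^2k/s^2$ is small, and we proceed as follows.

\medskip
\noindent\underline{Algorithm FindSubspace.} Start with the weights $q_i=1$.
\begin{enumerate}
\item Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma=N^{-1}\sum_iq_iy_iy_i^{\mathsf T}$, with orthonormal eigenvectors $e_l$. If $\lambda_{40k}\le s^2/k$, output $S=\operatorname{span}(e_1,\dots,e_{40k})$.
\item Otherwise let $\mathcal Gy=(\ip{e_l}y/\sqrt{\lambda_l})_{l\le40k}$ and $g_i=|\mathcal Gy_i|^2$. Multiply each $q_i$ by $1-g_i/\max\{g_l:q_l>0\}$, and return to step 1.
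\end{enumerate}
Each round sets a positive weight to zero, so there are at most $N$ rounds.

\begin{lemma}
Every point of $\MM$ is within $6s$ of $S$.
\end{lemma}
\begin{proof}
In step 2 we have $\mathcal G\Sigma\mathcal G^{\mathsf T}=I$, so $N^{-1}\sum q_ig_i=40k$. The components of the vectors $\mathcal Gy_i$ along $\mathcal G(\operatorname{span}X)$ contribute at most $k$ to this sum. For uncorrupted $i$, the remaining component has squared length at most $8s^2\|\mathcal G\|^2+2|\mathcal G\xi_i|^2$, because $x_i$ is within $2s$ of $X$. As $\|\mathcal G\|^2\le k/s^2$, the uncorrupted indices contribute at most
\[
k+8k+2\cdot40k\cdot(k/s^2)\cdot9\sigma^2\le20k .
\]
So each round removes at least as much weight from corrupted indices as from uncorrupted ones. The latter lose at most $\eps N$ in total.

Suppose that $\dist(x,S)>4s$ for some $x\in X$, and let $v=P_S^\perp x/|P_S^\perp x|$. Consider the uncorrupted indices with $x_i\in B(x,s)$ and $|\ip v{\xi_i}|\le s$. By \eqref{eq:few}, their total weight is at least $N/(2k)-N/(10k)-\eps N\ge N/(4k)$. Each of them has $\ip v{y_i}>2s$. Hence $\ip v{\Sigma v}>s^2/k$, which is impossible for $v\perp S$.
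\end{proof}

By \eqref{eq:few}, $|P_Sy_i-x_i|\le7s$ for all but $N/(10k)$ indices. Let $Y$ consist of those points $P_Sy_i$ that have at least $N/(4k)$ of the points $P_Sy_l$ within distance $16s$. Every point of $Y$ is then within $23s$ of $\MM$. For $x\in X$, at least $N/(4k)$ projected points lie in $B(x,8s)$, and they all belong to $Y$. Thus \eqref{eq:Y} holds, and a maximal $48s$-separated subset $A_0$ of $Y$ satisfies the conclusion of Lemma~\ref{lem:coarse}.

\subsection{The tangent planes}

In place of the search in Lemma~\ref{lem:tangent}, solve the convex problem
\[
0\preceq Q\preceq I,\quad\operatorname{tr}Q=d,\quad\ip{a'-a}{(I-Q)(a'-a)}\le(11\de)^2\ \text{ for }a'\in A\cap B(a,3\sqrt\de).
\]
Let $T_a$ be spanned by the top $d$ eigenvectors of $Q$. The matrix $P_{x_a}$ satisfies the last constraint with $10$ in place of $11$. By \eqref{eq:dirs}, any solution has $\ip e{(I-Q)e}\le225\de$ for unit $e\in T_{x_a}$. So the top $d$ eigenvalues of $Q$ are at least $1-225\de$, and the others add up to at most $225d\de\le1/2$. It follows that $|P_{T_a}^\perp e|^2\le450\de$, which gives \eqref{eq:tangent}.

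\subsection{The corrections}

Keep the notation of Proposition~\ref{prop:local}. Steps 1 and 2 of its proof, \eqref{eq:theta}, and the bound on $\widehat w$ in \eqref{eq:what} are unchanged. Put
\[
\ell=\log(\bar m/\eps_1),\qquad\lambda=\Gamma^C\big(m\de^2+\eps_1L^2\ell+m\beta L^2\big).
\]
In place of \eqref{eq:b}, minimize the convex function $\|N^{-1}\sum_iq_i|w_i|z_iz_i^{\mathsf T}\|$, up to an additive error $\lambda$, over $q\in[0,1]^N$ with $\sum(1-q_i)\le\eps_1N$. To keep the problem bounded, impose $q_i=0$ whenever $|w_i||z_i|^2>N(\sigma^2+\lambda)$. Then set
\[
b(p,T)=\frac1{N\widehat w}\sum_iq_iw_iz_i .
\]

\begin{lemma}\label{lem:sdp}
Outside a further event of probability $\eta/4$, this vector satisfies \eqref{eq:local} for all admissible triples.
\end{lemma}
\begin{proof}
If $w^*\ne0$, then $|u|\le\min(1,R+|P_T\xi|)$, and so $|u|^2\le4R^2+2|P_T\xi|$. The first inequality in \eqref{eq:f} then gives $|\ip\nu{z^*}|\le\Gamma^C\de+C|P_T\xi|+|\ip\nu\xi|$ for unit $\nu\in T^\perp$. By \eqref{eq:B}, there is $U=\Gamma^CL$ such that
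\[
\E\big[\mathbf 1_{w^*\ne0}\exp(\ip\nu{z^*}^2/U^2)\big]\le2\bar m .
\]
So the $l$-th absolute moments of the three variables
\[
Uw^*\ip\nu{z^*},\qquad|w^*|(\ip\nu{z^*}^2-\sigma^2),\qquad|w^*|(\ip\nu{z^*}^2-U^2\ell)_+
\]
are at most $l!\,(CU^2)^l\bar m$. By Bernstein's inequality, each empirical mean is within $CU^2\vartheta$ of its expectation, with probability at least $1-2e^{-t}$. By \eqref{eq:f} and \eqref{eq:wbar}, the first expectation is within $U\bar w\de/200$ of $U\bar w\ip\nu{b_0}$. The second is $\E[|w^*|\ip\nu f^2]\le\Gamma^Cm\de^2$. The third is at most $2\bar mU^2e^{-\ell}=2\eps_1U^2$.

Take a union bound over all admissible triples and over a $1/4$-net, of size at most $9^n$, of the unit sphere of $T^\perp$. The norm of a linear or quadratic form is at most twice its largest absolute value on such a net. We conclude that
\begin{equation}\label{eq:mean}
\Big|\frac1N\sum w_i^*z_i^*-\bar wb_0\Big|\le\frac{\bar w\de}{100}.
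\end{equation}
Writing $v_0=\sigma^2N^{-1}\sum|w_i^*|$, we also conclude that
\begin{equation}\label{eq:stable}
\Big|\frac1N\sum|w_i^*|\ip\nu{z_i^*}^2-v_0\Big|\le\lambda,\qquad\frac1N\sum\theta_i|w_i^*|\ip\nu{z_i^*}^2\le\lambda
\end{equation}
for all unit $\nu\in T^\perp$ and all $\theta\in[0,1]^N$ with $\sum\theta_i\le2\eps_1N$.

Let $\mathcal I$ be the set of indices excluded in \eqref{eq:compare}. By \eqref{eq:stable}, the indicator of its complement is feasible and has value at most $v_0+\lambda$. So our $q$ has value at most $v_0+2\lambda$. Apply \eqref{eq:stable} with $\theta_i=1-q_i\mathbf 1_{i\notin\mathcal I}$. It shows that the indices outside $\mathcal I$ contribute at least $v_0-2\lambda$ in each direction $\nu$. Hence $N^{-1}\sum_{i\in\mathcal I}q_i|w_i|\ip\nu{z_i}^2\le4\lambda$. By the Cauchy--Schwarz inequality,
\[
\frac1N\Big|\sum q_iw_iz_i-\sum w_i^*z_i^*\Big|=\frac1N\Big|\sum_{i\in\mathcal I}q_iw_iz_i-\sum\theta_iw_i^*z_i^*\Big|\le4\sqrt{\eps_1\lambda}.
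\]
Now $L\beta\le C\de$ and $\ell\le\bar m/\alpha+2\log(e/\beta)$, so $\eps_1\lambda\le\Gamma^C\alpha m\de^2$. The right side above is therefore at most $\bar w\de/100$. Together with \eqref{eq:mean} and $|\widehat w-\bar w|\le\bar w/1000$, this gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Run Refine with the routines of this section. By Lemma~\ref{lem:halve} the last net is within $c_1\Delta$ of $\MM$. Compute its planes $T_a$, and apply Proposition~\ref{prop:glue} with $\de=c_1\Delta$. The error is at most $\Delta$ if $c_1$ is small. There are at most $C\log(1/\Delta)$ levels, so each net has at most $k\Delta^{-Cd}$ points. This is at most $N^C$, since $N\ge1/\alpha\ge\max(k,\Delta^{-d/2})$. The convex problems have polynomial size and are needed to relative accuracy $(nN)^{-C}$, so the ellipsoid method solves each of them in $(nN)^C$ operations.
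\end{proof}

\section{A matching lower bound}\label{sec:lower}

We construct two manifolds at distance more than $2\Delta$ whose noisy samples have nearly the same law. In this section $h^2=C_2\Delta$ for a large constant $C_2$, and $\R^{d+1}=\{(u,t)\}$ is a coordinate subspace of $\R^n$.

\subsection{Manifolds with bumps}

Let $F(u,t)=(|u|-1)_+^4+t^2$. On the convex body $\{F\le1\}$ we have $\|\partial^2F\|\le12$, and on its boundary $|\nabla F|\ge1$. By Taylor's formula and Federer's criterion, the boundary has reach at least $1/12$. Being a convex surface in $B(0,3)$, it has volume at most $e^{Cd}\omega_d$. By the hypothesis on $V$, we can dilate it by a factor of at least $24$ to make its volume $V/2$. Translate the result, $\MM_\flat$, so that it lies in $\{t\le0\}$ and contains the disc $\{(u,0):|u|\le24\}$. Its reach is at least $2$.

Let $g(u)=3\Delta(1-|u|^2/h^2)_+^3$. For a $2h$-separated set $P\subset B(0,2)\subset\R^d$ put
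\[
f_P(u)=\sum_{a\in P}g(u-a),\qquad\Phi_P(u,t)=(u,\,t+f_P(u)\zeta(t)).
\]
Here $\zeta$ is a fixed smooth function supported in $[-1,1]$ with $\zeta(0)=1$. If $C_2$ is large and $\Delta$ is small, then $\|\partial\Phi_P-I\|\le1/20$ and $\|\partial^2\Phi_P\|\le1/10$.

By \cite[Theorem 4.19]{Federer}, if a diffeomorphism $\Phi$ of Euclidean space, its inverse and its derivative have Lipschitz constants $L_1,L_2,L_3$, then it maps a set of reach at least $t$ to a set of reach at least $L_2^{-2}(L_1/t+L_3)^{-1}$. So $\MM_P=\Phi_P(\MM_\flat)$ has reach at least $1$. It arises from $\MM_\flat$ by replacing the flat disc with the graph of $f_P$.

Let $\mu_P$ be the image under $\Phi_P$ of the uniform distribution on $\MM_\flat$. Its density is $(2/V)(1+|\nabla f_P|^2)^{-1/2}$ on the graph and $2/V$ elsewhere. Thus $(\MM_P,\mu_P)$ belongs to the model, and the logarithm of the density is $1$-Lipschitz.

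\subsection{Placing the bumps}

\begin{proposition}\label{prop:pair}
There are sets $P_+,P_-$ with $\dH(\MM_{P_+},\MM_{P_-})>2\Delta$ for which the densities $p_\pm$ of a clean observation satisfy
\[
\frac12\int|p_+-p_-|\le\frac{\alpha'\beta}4,\qquad\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{\alpha'\beta^2}{16}.
\]
\end{proposition}
\begin{proof}
The bound on $\dH$ holds as soon as $f_{P_-}(a)=0$ for some $a\in P_+$. Indeed $(a,3\Delta)\in\MM_{P_+}$, while $\MM_{P_-}$ lies on or below the graph of the $(1/20)$-Lipschitz function $f_{P_-}$.

Let $q=d\sigma^2/h^2$, and let $c_3$ be a small constant. Suppose first that $q\le1/c_3$, and take $P_+=\{0\}$, $P_-=\emptyset$. The two laws are mixtures of Gaussians whose centers agree outside a set of mass $2m(h)$, and differ by at most $3\Delta$ on it. By convexity the two integrals are at most $Cm(h)\beta$ and $Cm(h)\beta^2$. This suffices, since $d^2\sigma^2/\Delta\le Cd$ in this case.

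Now let $q>1/c_3$. Put $\ell=\lfloor c_3dq\rfloor\ge d$ and $R=60h\ell/d$. Since $h\ge d\sigma^2$, we have $R\le60c_3\le1$. Let $J=\binom{\ell+d}d+1$. A maximal $6h$-separated subset of $B(0,R)$ containing $0$ has at least
\[
(10\ell/d)^d\ge(2e\ell/d)^d+2\ge J+1
\]
points. Choose $J$ nonzero points $u_1,\dots,u_J$ from it.

Fix a unit vector $e_1\in\R^d$. To $\theta$ in the boundary of the cube $[-1,1]^J$ associate the sums, over the points $u_j+\theta_jhe_1$, of all monomials of degree at most $\ell$. This is a continuous map into $\R^{J-1}$. By the Borsuk--Ulam theorem it takes the same value at some $\theta$ and at $-\theta$. Let
\[
P_\pm=\{u_j\pm\theta_jhe_1:1\le j\le J\}.
\]
Some $|\theta_j|$ equals $1$, and $f_{P_-}$ vanishes at the corresponding point of $P_+$. Writing $[x]$ for the unit mass at $x$, we have
\[
\mu_{P_+}-\mu_{P_-}=\Theta*\nu_0,\qquad\Theta=\sum_{a\in P_+}[(a,0)]-\sum_{a\in P_-}[(a,0)],
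\]
where $\nu_0=\frac2V\int_{|u|\le h}\big([(u,g(u))]-[(u,0)]\big)\,du$. The signed measure $\Theta$ annihilates all polynomials of degree at most $\ell$.

Let $\phi_v$ be the density of $\mathcal N(0,vI_n)$. For a compactly supported signed measure $\nu$ put
\[
\|\nu\|_v^2=\int\frac{(\nu*\phi_v)^2}{\phi_v}=\iint e^{\ip x{x'}/v}\,d\nu(x)\,d\nu(x').
\]
The Cauchy--Schwarz inequality gives $(f_1*f_2)^2\le\big((f_1^2/\phi_v)*(f_2^2/\phi_v)\big)\,\phi_{2v}$ for functions $f_1,f_2$. Hence $\|\Theta*\nu_0\|_{2v}\le\|\Theta\|_v\|\nu_0\|_v$. Take $v=\sigma^2/2$.

The measure $\Theta$ is supported in $B(0,2R)$, and $(2R)^2/v\le Cc_3\ell\le e^{-7}\ell$ for small $c_3$. In the series for the exponential, the terms of degree at most $\ell$ integrate to zero. As $J\le4^\ell$,
\[
\|\Theta\|_v^2\le(2J)^2\sum_{j>\ell}\frac{(e^{-7}\ell)^j}{j!}\le4\cdot16^\ell e^{-6\ell}\le4e^{-2\ell}.
\]
Next, $\|[(u,g)]-[(u,0)]\|_v^2=e^{|u|^2/v}(e^{g^2/v}-1)\le18e^{4d}\Delta^2/\sigma^2$, because $|u|\le h$, $g\le3\Delta\le h$ and $h^2\le d\sigma^2$. Also $\Delta/\sigma\le(1+\sqrt d)\beta$. Thus $\|\nu_0\|_v\le e^{Cd}m(h)\beta$, and
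\[
\int|p_+-p_-|\le\Big(\int\frac{(p_+-p_-)^2}{\phi_{\sigma^2}}\Big)^{1/2}\le e^{Cd-\ell}m(h)\beta .
\]
The disc $\{(u,0):|u|\le h\}$ carries no bump. Pairing $u$ with $-u$ in it gives $p_+\ge2m(h)e^{-h^2/(2\sigma^2)}\phi_{\sigma^2}\ge e^{-d}m(h)\phi_{\sigma^2}$. Therefore
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_+}\le e^{Cd-2\ell}m(h)\beta^2 .
\]
Since $\ell\ge cd^2\sigma^2/\Delta$ and $m(h)\le e^{Cd}m(\sqrt\Delta)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\eps\ge\alpha'\beta$, couple the clean samples from $p_+$ and $p_-$ so that each pair of points differs with probability at most $\eps/4$. By Markov's inequality, at most $\eps N$ pairs differ with probability at least $3/4$. If $N\le1/(\alpha'\beta^2)$, the squared Hellinger distance of the product laws is at most $1/16$. So the whole samples can be coupled to agree with probability at least $3/4$.

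In either case, with probability at least $3/4$ the first clean sample is a permitted input for both manifolds. If a procedure succeeded for each of them with probability at least $3/4$, then with positive probability one output would be within $\Delta$ of both. This is impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Write $\asymp$ for equality up to constant factors. The function $\Psi(\Delta)=m(\sqrt\Delta)\,\Delta/(\sigma+\Delta)$ satisfies
\[
t^{d/2}\le\Psi(t\Delta)/\Psi(\Delta)\le t^{3d/2}\qquad(t\ge1).
\]
It is within a factor $2$ of $m(\sqrt\Delta)\min(1,\Delta/\sigma)$. So the solution of $\Psi(\Delta')=\eps$ has $\Delta'\asymp\Delta_1$. Let $\bar\Delta=t\Delta'$ solve $\Psi(\bar\Delta)e^{-d^2\sigma^2/\bar\Delta}=\eps$. Then $t\ge1$ and $t\log t\asymp y:=d\sigma^2/\Delta'$. Hence $t\asymp1+y/\log(e+y)$, that is, $\bar\Delta\asymp\Delta_*$.

Let $C_3$ be a large constant. At $\Delta=C_3\bar\Delta$ we have $\alpha\beta\ge C_3^{d/2}e^{-C_0d}\eps\ge\eps$, so Theorem~\ref{thm:main} applies. At $\Delta=\bar\Delta/C_3$ we have $\alpha'\beta\le C_3^{-d/2}e^{C_0'd}\eps\le\eps$, so Theorem~\ref{thm:lower} applies.
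\end{proof}

\section{Concluding remarks}

We have determined, up to a factor independent of both dimensions, how accurately a $C^2$ manifold can be fitted to data with Gaussian noise and adversarial corruption. This accuracy is attained with almost no loss of reach.

Several questions are not settled here. We do not treat accuracies below order $d^2\sigma^4/\tau^3$. Apart from the constants in the exponent, our upper and lower bounds on $N$ differ by the factor $\Lambda(n+\log(1/(\alpha\eta)))$. We do not give a polynomial time algorithm with reach $0.99\tau$, nor one without the factor $\sqrt{\log(e/\beta)}$. The corresponding factor in robust estimation of a Gaussian mean is known to be necessary for efficient statistical query algorithms \cite{DKS}.

\appendix
\section{Proofs of Lemmas \ref{lem:chart} and \ref{lem:noise}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
For $x,x'\in\MM\cap B(x_0,1/8)$, \eqref{eq:reach} gives $\|P_T-P_x\|\le1/4$ and
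\[
|P_T^\perp(x'-x)|\le\tfrac12|x'-x|^2+\tfrac14|x'-x|\le\tfrac12|x'-x| .
\]
This proves the first claim, and shows that $x\mapsto P_T(x-x_0)$ is a local diffeomorphism there. Let $O$ be the open ball of radius $t/2$ about $0$ in $T$. The image of $\MM\cap B(x_0,t)$ is compact and contains $0$. Its intersection with $O$ is open, since points with $|x-x_0|=t$ are mapped outside $O$. As $O$ is connected, the image contains $O$, and hence its closure.
\end{proof}

We use two facts about a matrix $\Xi$ of size $n\times l$ with independent $\mathcal N(0,\sigma^2)$ entries. First, $\E\|\Xi\|\le\sigma(\sqrt n+\sqrt l)$ \cite[Theorem 7.3.1]{Versh}. Second, a function of $\Xi$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $\sigma\sqrt{2y}$ with probability at most $e^{-y}$ \cite[Theorem 5.6]{BLM}.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $l$ be the least integer greater than the claimed bound. We may assume $l\le N$. For a set $\mathcal I$ of $l$ indices, let $\Xi_{\mathcal I}$ have the columns $\xi_i$, $i\in\mathcal I$, and put
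\[
Z_{\mathcal I}=\sup_{\dim S\le j}\|P_S\Xi_{\mathcal I}\|_F\le\sqrt j\,\|\Xi_{\mathcal I}\| .
\]
This is a $1$-Lipschitz function of $\Xi_{\mathcal I}$, and there are at most $(eN/l)^l$ sets $\mathcal I$. So with probability at least $1-\eta/10$, all of them satisfy
\[
Z_{\mathcal I}^2\le C'\sigma^2\big(jn+\log(1/\eta)+jl+l\log(eN/l)\big),
\]
where $C'$ is a numerical constant. By the choice of $l$, we have $\sigma^2(jn+\log(1/\eta))\le lt^2/C$ and $\log(eN/l)\le1+ct^2/\sigma^2$. Since $\sigma^2j\le ct^2$, it follows that $Z_{\mathcal I}^2<lt^2$ if $C$ is large and $c$ is small. Hence no subspace $S$ of dimension at most $j$ has $l$ indices with $|P_S\xi_i|>t$.
\end{proof}

\end{document}
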